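\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\X}{\bm{X}}
\newcommand{\tX}{\tilde{\bm{X}}}
\newcommand{\tY}{\tilde{\bm{Y}}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\E}{\bm{E}}
\newcommand{\M}{\bm{M}}
\newcommand{\V}{\bm{V}}
\newcommand{\Om}{\bm{\Omega}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\fat}{fat}

\begin{document}

\title{\textbf{Optimal Generalization Bounds for Learning under Hybrid Noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Training data often contain errors in the features and in the labels at the same time. The Feature and Label Recovery (FLR) model of Wei, Chen, Ye, Han and Gong learns both error matrices together with a linear classifier, and it comes with a generalization bound. However, for a fixed number of classes, that bound stays away from zero whenever the model can represent a one-hot label matrix. We determine the worst-case generalization error of FLR up to an absolute constant, with no logarithmic loss. The result holds for all dimensions, sample sizes and norm budgets, and for feature noise measured in either the $\ell_1$-norm or the Frobenius norm. The same quantity is the minimax excess risk, so no other learner has a better rate. With $n$ examples and a fixed number of classes, the tolerable amounts of label noise and of $\ell_1$ feature noise rise from $o(\sqrt n)$ to $o(n)$, which is best possible. The main step is a sharp capacity estimate for the product of two learned matrices, one of which obeys a nuclear norm constraint and an $\ell_1$ constraint simultaneously.
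\end{abstract}

\section{Introduction}
Faulty measurements corrupt features and faulty annotation corrupts labels. Wei et al.~\cite{flr} call the combination \emph{hybrid noise}. Their FLR model corrects the observed feature matrix $\tX$ to a matrix $\X$ of small nuclear norm. It then explains the observed labels by $\X\Z+\E_l$, where $\Z$ is the classifier and $\E_l$ is a row-sparse label error. Both corrections are learned, so both can overfit. It is therefore important to know how much correction the model can afford.

The statistical guarantee for FLR is \cite[Theorem~2]{flr}, which bounds the generalization error through Rademacher complexity. With $n$ examples, this bound charges each unit of noise at a rate of order $1/\sqrt n$. It loses its content once about $\sqrt n$ labels are wrong. Moreover, even without noise, it does not vanish as $n$ grows if the budgets allow $\X\Z$ to be a label matrix.

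Sharper tools are available in matrix completion, but they do not resolve the problem. Bounds with side information~\cite{chiang,ledent21} treat the features as fixed. Bounds for products of learned factors~\cite{srebro,ledent24} use only ranks or singular values, so they gain nothing from the entrywise structure of the feature noise. We show that this costs a polynomial factor.

In this paper, we replace \cite[Theorem~2]{flr} by matching upper and lower bounds. Our contributions are as follows:
\begin{itemize}
\item We bound the generalization error of FLR by three explicit effective dimensions, which belong to the observed features, the feature noise and the label noise (Theorem~\ref{thm:upper}).
\item We prove that the bound is attained up to an absolute constant for every choice of the parameters, and that it is also the minimax excess risk (Theorem~\ref{thm:lower}).
\item We obtain the exact condition under which the error vanishes. At the sample size used in~\cite{flr}, this condition is necessary even under uniform sampling (Section~\ref{sec:compare}).
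\end{itemize}

\section{Related Work}
This section recalls the closest bounds for each kind of noise and the origin of the tools that we use.

\subsection{Label Noise Learning}
The decomposition of noisy labels into $\X\Z+\E_l$ with fixed features, and its Rademacher analysis, are due to Wei et al.~\cite{lnsi}. FLR~\cite{flr} extends both to learned features. These analyses remove the loss by contraction at the start, so the complexity term does not benefit from the boundedness of the loss. Shamir and Shalev-Shwartz~\cite{shamir} showed that boundedness gives polynomially better distribution-free guarantees for nuclear norm matrix completion. We exploit the same effect. Our lower bounds, like the known ones for the nuclear norm~\cite{salak,shamir}, place the distribution on a submatrix.

\subsection{Feature Noise Learning}
Chiang et al.~\cite{chiang} compensate for imperfect side information by a residual of small nuclear norm. For fixed $d$-dimensional side information and rank $r$, Ledent et al.~\cite{ledent21} reduce the distribution-free sample complexity from $rd^2$ to $\tilde O(d^{3/2}\sqrt r)$. Our auxiliary Lemma~\ref{lem:fixed} is an estimate of this type. More recently, Yang and Ma~\cite{yang} give estimation guarantees with inexact side information. None of these works bounds the capacity of a learned sparse correction to the features.

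When both factors are learned, Srebro et al.~\cite{srebro} count the sign patterns of low-rank matrices, and Ledent and Alves~\cite{ledent24} treat Schatten quasi-norm balls. The latter result is the closest to ours, because a product of two matrices of bounded nuclear norm lies in a Schatten-$1/2$ ball. We borrow their idea of splitting a matrix into a low-rank part, handled by counting parameters, and a remainder, handled by a norm. To bring in the $\ell_1$ constraint, we combine it with CountSketch~\cite{charikar,clarkson} and with a weighted form of Maurey's empirical method~\cite{pisier}.

\section{The FLR Model}
We first fix the hypothesis class and then recall the bound to be improved.

\subsection{Model Formulation}
There are $n$ examples, $d$ features and $c\ge2$ classes. We write $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_\op$ for the nuclear, Frobenius and spectral norms, $\|\cdot\|_1$ for the entrywise $\ell_1$-norm, and $\|\cdot\|_{2,1}$ for the sum of the Euclidean norms of the rows. The symbols $\wedge$ and $\vee$ denote minimum and maximum, and $n_c=n\vee c$. The letter $C$ and the symbol $\lesssim$ refer to absolute constants.

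Given $\tX\in\R^{n\times d}$, the class $\mathcal F$ consists of all matrices $f=\X\Z+\E_l$ with $\X\in\R^{n\times d}$, $\Z\in\R^{d\times c}$ and
\begin{equation}\label{eq:class}
\begin{gathered}
\|\X\|_*\le\mathcal X_*,\qquad \|\Z\|_*\le\mathcal Z_*,\qquad
\|\tX-\X\|_\bullet\le\mathcal E_f,\qquad \|\E_l\|_{2,1}\le\mathcal E_l,\\
\X\Z\in[0,1]^{n\times c},\qquad \|\X\Z\|_F^2\le N .
\end{gathered}
\end{equation}
Here $\|\cdot\|_\bullet$ is $\|\cdot\|_1$, as in \cite[Theorem~2]{flr}, or $\|\cdot\|_F$, which models Gaussian noise. The parameter $N\in[1,nc]$ covers two readings of the model. The value $N=nc$ imposes nothing. The value $N=n$ gives an inequality that holds for one-hot labels and is used in the proof in~\cite{flr}.

We call $\tX$ \emph{admissible} if $\mathcal F\neq\emptyset$, $\|\tX\|_F\le\tilde{\mathcal X}_F$, and every row of $\tX$ has Euclidean norm at most $\tilde{\mathcal X}_r$. The row bound is optional, since one may take $\tilde{\mathcal X}_r=\tilde{\mathcal X}_F$. The noise budgets $\mathcal E_f,\mathcal E_l$ are nonnegative and the other budgets are positive. The feature budgets enter only through
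\begin{equation}
A=\mathcal X_*\mathcal Z_*,\qquad F=\tilde{\mathcal X}_F\mathcal Z_*,\qquad
G=\tilde{\mathcal X}_r\mathcal Z_*,\qquad H=\mathcal E_f\mathcal Z_* .
\end{equation}

\subsection{Risks and the Existing Bound}
We observe $m$ independent triples $(i,j,y)$ from an arbitrary distribution $\pi$ on $[n]\times[c]\times\{0,1\}$. This includes the case $y=\tY_{ij}$ for a fixed noisy label matrix $\tY$. The loss $\ell:\R\times\{0,1\}\to[0,B]$ is $L$-Lipschitz in its first argument. We take $B\ge L>0$, enlarging $B$ if necessary. The expected risk is $R_\ell(f)=\Ex_\pi\,\ell(f_{ij},y)$, and $\hat R_\ell(f)$ is its sample average.

For $m=nc$, $N=n$ and $\ell_1$ feature noise, \cite[Theorem~2]{flr} bounds $\sup_{\mathcal F}|R_\ell-\hat R_\ell|$ by a confidence term plus $2L$ times
\begin{equation}\label{eq:old}
\mathcal E_l\sqrt{\frac{3\ln c}{nc}}
+\min\left\{A\sqrt{\frac{\ln(2n_c)}{nc}},\ \frac{F+\sqrt d\,H}{\sqrt{nc}},\ \sqrt{\frac2c}\right\}.
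\end{equation}
Its proof uses no property of the distribution of the entries.

\section{Theoretical Analyses}
This section states the upper and lower bounds and compares them with earlier results. Both theorems are proved in the Appendix.

\subsection{Preliminaries}
We use two auxiliary quantities:
\begin{align}
\phi(x)&=\min\left\{x^2,\ \ x^{1/2}c^{3/4}\vee x^{2/3}c^{1/3},\ \ c(n\wedge d)\right\},\label{eq:phi}\\
\psi&=\min\left\{A^2,\ \ H^2,\ \ A^{1/2}n_c^{3/4},\ \ (Hn_c)^{2/3},\ \ n_c(n\wedge d\wedge c)\right\}.\label{eq:psi}
\end{align}
The effective dimensions of the observed features, the feature noise and the label noise are
\begin{align}
D_0&=\min\left\{\phi(A),\ F^2,\ G^2,\ (Fc)^{2/3}\vee F,\
G\sqrt c\vee\min\big\{G\sqrt{n\wedge d},\sqrt{AG},F\big\}\right\},\label{eq:D0}\\
D_f&=\begin{cases}
\phi(A\wedge H)\vee\min\{\psi,\ H,\ \sqrt{Hn}\}&\text{for $\ell_1$ feature noise},\\
\psi&\text{for Frobenius feature noise},
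\end{cases}\label{eq:Df}\\
D_l&=\min\{\Lambda^2,\ \Lambda\sqrt c,\ nc\},\qquad\text{where }\Lambda=L\mathcal E_l/B .\label{eq:Dl}
\end{align}
Each of them, when at least $1$, is essentially the size of a rectangular block on which the model can memorize arbitrary labels. Finally, let
\begin{equation}\label{eq:rate}
D=N\wedge(D_0\vee D_f),\qquad
\Delta=L\sqrt{1\wedge\frac Dm}+B\sqrt{1\wedge\frac{D_l}m}.
\end{equation}

\subsection{Generalization Bound of FLR}
\begin{theorem}\label{thm:upper}
For every admissible $\tX$, every loss as above, every distribution $\pi$ and either sign,
\begin{equation}\label{eq:mean}
\Ex\sup_{f\in\mathcal F}\pm\big(R_\ell(f)-\hat R_\ell(f)\big)\le C\Delta .
\end{equation}
Hence an empirical risk minimizer over $\mathcal F$ has expected excess risk at most $C\Delta$. Moreover, for $0<\delta<1$, with probability at least $1-\delta$,
\begin{equation}\label{eq:whp}
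\sup_{f\in\mathcal F}|R_\ell(f)-\hat R_\ell(f)|\le C\Delta+B\sqrt{\frac{\ln(2/\delta)}{2m}} .
\end{equation}
\end{theorem}

\subsection{Optimality of the Bound}
\begin{theorem}\label{thm:lower}
For all $n,d,c,m,N,L,B$, all budgets and either noise norm, there are an admissible $\tX$ and a loss as above with the following properties.
\begin{itemize}
\item[1.] There is a distribution of $(i,j)$ such that, for every $\tY\in\{0,1\}^{n\times c}$ and $y=\tY_{ij}$,
\[
\Ex\sup_{f\in\mathcal F}|R_\ell(f)-\hat R_\ell(f)|\ge\Delta/C .
\]
\item[2.] If $m=nc$, the same expectation is at least $\Delta^2/(CB)$ when $(i,j)$ is uniform on $[n]\times[c]$.
\item[3.] For every learner, whose output $\hat f$ may be any real matrix, there is a distribution $\pi$ such that
\[
\Ex R_\ell(\hat f)-\min_{f\in\mathcal F}R_\ell(f)\ge\Delta/C .
\]
\end{itemize}
\end{theorem}

When $D\ge1$, the proof uses only products $\X\Z\in\{0,1\}^{n\times c}$. In that case both theorems also hold under the unrelaxed integer constraint of~\cite{flr}.

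\subsection{Comparison with Existing Bounds}\label{sec:compare}
Since $D\le\min\{N,A^2,F^2\vee H^2\}$ and $D_l\le\Lambda^2$, we have
\[
\Delta\le L\,\frac{\mathcal E_l+\min\{A,\ F\vee H,\ \sqrt N\}}{\sqrt m}.
\]
For $m=nc$ and $N=n$, this is at most $L$ times \eqref{eq:old}. Thus Theorem~\ref{thm:upper} contains the earlier complexity bound up to an absolute constant.

To see the gain, suppose that some feasible $\X\Z$ has one-hot rows. Then $\sqrt n=\|\X\Z\|_F\le A\wedge(F+H)$, so \eqref{eq:old} is at least $1/\sqrt c$ for every $n$. The true rate in this range is as follows.

\begin{corollary}\label{cor}
Let $m=nc$, $L=B=1$, $N\ge n$, $A\ge\sqrt n$ and $F,G,H,\mathcal E_l\ge1$. For $\ell_1$ feature noise, up to factors that depend only on $c$,
\begin{equation}\label{eq:fixedc}
\Delta\asymp\sqrt{1\wedge\frac{\min\{d,A^{2/3},F,G^2\}+H+\mathcal E_l}{n}} .
\end{equation}
For Frobenius feature noise, $H$ is replaced by $H^2$.
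\end{corollary}
\begin{proof}
We have $G\sqrt{n\wedge d}\ge G^2\wedge n\wedge d$ and $\sqrt{AG}\ge A^{2/3}\wedge G^2$. Hence $D_0\asymp\min\{n,d,A^{2/3},F,G^2\}$. Next, $A\ge\sqrt n$ gives $\psi\wedge n=H^2\wedge n$. Since $\phi(H)\le cH$, it follows that $D_f\wedge n\asymp H\wedge n$ in the $\ell_1$ case. Finally, $D_l\asymp\mathcal E_l\wedge n$.
\end{proof}

So, for fixed $c$, the worst-case error tends to zero if and only if the numerator in \eqref{eq:fixedc} is $o(n)$. By part 2 of Theorem~\ref{thm:lower}, the criterion is the same under uniform sampling. For instance, if $d$ is fixed and $H=\mathcal E_l=n^{3/4}$, then \eqref{eq:old} grows like $n^{1/4}$, whereas $\Delta\asymp n^{-1/8}$.

The gain over the other available bounds is also polynomial. Up to logarithms, rank counting~\cite{srebro} and the Schatten-$1/2$ bound~\cite{ledent24} give the last and the third term of \eqref{eq:psi} as effective dimensions. Take $\ell_1$ feature noise with
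\[
c=\sqrt n,\qquad d=n,\qquad m=N=A=H=n^{3/2},\qquad \mathcal E_l=n,\qquad L=B=1 .
\]
Both of these terms equal $m$, so they give no information. In contrast, $\phi(A)=n^{7/6}$ and $D=D_l=n^{5/4}$ for any $F$ and $G$, so $\Delta=2n^{-1/8}$.

\section{Conclusion}
We determined the distribution-free generalization error and the minimax excess risk of FLR up to absolute constants, for all budgets and for both feature noise norms. The optimality is in the worst case over admissible feature matrices, losses and sampling distributions, and a particular instance may allow a faster rate. As in~\cite{flr}, the risk is taken over the entries of the given label matrix. We have not studied the convergence of the ADMM solver or the exact recovery of the clean matrices.

\appendix
\section{Supplementary Material}
We first introduce a notion of capacity that behaves well under sums. We then estimate it for each part of the model and prove the two theorems.

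\subsection{Preliminary Tools}
For a matrix $\M$ and a real $x>0$, let $\M^{[x]}$ be its SVD truncated to $\lfloor x\rfloor$ terms, and let $\M^{(x)}=\M-\M^{[x]}$. Since $\lfloor x\rfloor+1>x$,
\begin{equation}\label{eq:tail}
\|\M^{(x)}\|_\op\le\frac{\|\M\|_*}{x}\wedge\frac{\|\M\|_F}{\sqrt x},\qquad
\|\M^{(x)}\|_F\le\frac{\|\M\|_*}{\sqrt x}\wedge\|\M\|_F .
\end{equation}
The Gaussian width of a set is $\omega(\mathcal K)=\Ex\sup_{v\in\mathcal K}\langle g,v\rangle$, where $g$ is standard Gaussian. A class $\mathcal G$ \emph{$\gamma$-shatters} a set $S$ if there are levels $h_\alpha$ such that, for each $\sigma\in\{\pm1\}^S$, some $f\in\mathcal G$ satisfies $\sigma_\alpha(f_\alpha-h_\alpha)\ge\gamma$ for all $\alpha\in S$. The largest such $|S|$ is $\fat_\gamma(\mathcal G)$. It is unchanged by translating the class, and it does not increase when the functions are clipped to an interval.

Besides symmetrization, contraction, Dudley's entropy integral and McDiarmid's inequality, we use the following known results.
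\begin{itemize}
\item[(T1)] \emph{Gaussian comparison}~\cite{lt}. For a linear map $T$, $\omega(T\mathcal K)\le\|T\|_\op\,\omega(\mathcal K)$. For a standard Gaussian matrix $\bm\Gamma$ with $c$ columns, $\Ex\|\M^\top\bm\Gamma\|_\op\le\|\M\|_F+\sqrt c\,\|\M\|_\op$. In particular, the nuclear unit ball of $\R^{k\times c}$ has width at most $\sqrt k+\sqrt c$.
\item[(T2)] \emph{Sudakov's inequality and its dual}~\cite{lt}. A set $\mathcal K$ is covered by at most $\exp(C\omega(\mathcal K)^2/t^2)$ Euclidean balls of radius $t$. For any seminorm $\|\cdot\|$, the Euclidean unit ball contains a $1$-net for $\|\cdot\|$ with at most $\exp(C(\Ex\|g\|)^2)$ points.
\item[(T3)] \emph{Warren's bound}, in the form given in~\cite{goldberg}. If $1\le k\le M$, then $M$ polynomials of degree at most $2$ in $k$ real variables take at most $(16eM/k)^k$ sign patterns in $\{-,0,+\}^M$.
\item[(T4)] \emph{The Mendelson--Vershynin theorem}~\cite{mv}. If the functions in $\mathcal G$ are bounded by $1$, then for every probability measure $\mu$ and $0<t<1$, the $L_2(\mu)$ covering number of $\mathcal G$ at radius $t$ is at most $(2/t)^{C\fat_{t/C}(\mathcal G)}$.
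\end{itemize}

\noindent\textbf{Simple sets.}
A subset of a Euclidean space is \emph{$(p,w)$-simple} if it is covered by at most $e^p$ sets $\mathcal A+\mathcal K$, where $\mathcal A$ is the range of a polynomial map of degree at most $2$ in at most $p$ variables, and $\omega(\mathcal K)\le w$. Both parameters add under Minkowski sums, and deleting coordinates preserves them. A union of at most $e^{p'}$ such sets is $(p+p',w)$-simple. A subspace of dimension at most $p$ is $(p,0)$-simple. The $n\times c$ matrices of rank at most $r$ form an $(r(n+c),0)$-simple set.

\medskip\noindent\textbf{Capacity.}
A class $\mathcal G\subset\R^{n\times c}$ is \emph{$Q$-compressible} if its restriction to $S$ is $(p,Q/\epsilon^2)$-simple whenever
\begin{equation}\label{eq:range}
S\subset[n]\times[c],\qquad 0<\epsilon\le1,\qquad p=\epsilon|S|\ge Q .
\end{equation}
If the restrictions are only $(Cp,CQ/\epsilon^2)$-simple with $C\ge1$, then replacing $\epsilon$ by $\epsilon/C$ shows that $\mathcal G$ is $C^3Q$-compressible.

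A class is \emph{$Q$-Hilbertian} if it equals $\{(\langle z,\varphi_{ij}\rangle)_{ij}:\|z\|_2\le1\}$ for some Euclidean vectors with $\|\varphi_{ij}\|_2^2\le Q$. An example is the Frobenius ball of radius $\sqrt Q$.

Let $\kappa(\mathcal G)$ be the infimum of all $Q>0$ such that $\mathcal G$ lies in the sum of a $Q$-Hilbertian class and a $Q$-compressible class. By concatenating the vectors $\varphi_{ij}$ and adding simple sets, we get
\begin{equation}\label{eq:add}
\kappa(\mathcal G_1+\mathcal G_2)\lesssim\kappa(\mathcal G_1)+\kappa(\mathcal G_2).
\end{equation}

\begin{lemma}\label{lem:rad}
Let $\mathcal W\subset[0,1]^{n\times c}$. For any entries $\alpha_1,\dots,\alpha_m$ and independent Rademacher signs $\sigma_k$,
\[
\Ex_\sigma\sup_{\bm W\in\mathcal W}\frac1m\sum_{k=1}^m\sigma_k\bm W_{\alpha_k}\lesssim\sqrt{1\wedge\frac{\kappa(\mathcal W)}m}.
\]
\end{lemma}
\begin{proof}
The bound $1$ is trivial. Let $\mathcal W\subset\mathcal H+\mathcal G$, where $\mathcal H$ is $Q$-Hilbertian and $\mathcal G$ is $Q$-compressible. We first show that
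\begin{equation}\label{eq:fat}
\fat_\gamma(\mathcal G)\lesssim Q/\gamma\qquad(0<\gamma\le1).
\end{equation}
Let $S$ be $\gamma$-shattered with levels $h$, and put $p=|S|/100$. We may assume that $p\ge Q$, so the restriction of $\mathcal G$ to $S$ is $(p,10^4Q)$-simple. Use (T2) to cover each of its sets $\mathcal K$ by balls of radius $\gamma\sqrt{|S|}/4$. Moving a point to the center $v$ of its ball changes at most $|S|/16$ coordinates by $\gamma$ or more. Thus every $\sigma\in\{\pm1\}^S$ agrees, outside at most $|S|/16$ coordinates, with the sign pattern of some $a+v-h$, where $a\in\mathcal A$. By (T3) and the usual estimate for a Hamming ball,
\[
2^{|S|}\le\exp\Big(\frac{CQ^2}{\gamma^2|S|}\Big)\,e^p\,(1600e)^p\,(16e)^{|S|/16}
\le\exp\Big(\frac{CQ^2}{\gamma^2|S|}+0.34\,|S|\Big).
\]
This proves \eqref{eq:fat}.

Now let $\mu$ be the empirical measure of the entries. The seminorm $\|z\|=\|\langle z,\varphi_\cdot\rangle\|_{L_4(\mu)}$ satisfies $\Ex\|g\|\le3^{1/4}\sqrt Q$. By (T2), $\mathcal H$ contains a $1$-net $\mathcal U$ for $L_4(\mu)$ with at most $e^{CQ}$ points. As the members of $\mathcal W$ are bounded by $1$,
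\[
\mathcal W\subset2\mathcal H+\mathcal V,\qquad
\mathcal V=\{f\in\mathcal U+\mathcal G:\ \|f\|_{L_4(\mu)}\le2\}.
\]
The Rademacher average of $2\mathcal H$ is at most $2\sqrt{Q/m}$ by the Cauchy--Schwarz inequality. For $0<t\le2$, clipping $f\in\mathcal V$ to $[-8/t,8/t]$ moves it by at most $t/2$ in $L_2(\mu)$. Apply (T4) and \eqref{eq:fat} to each clipped translate of $\mathcal G$, after rescaling. The logarithm of the covering number of $\mathcal V$ at radius $t$ is then at most $C(Q/t)\ln(32/t^2)$. So Dudley's integral bounds the Rademacher average of $\mathcal V$ by
\[
C\sqrt{\frac Qm}\int_0^2\sqrt{\frac{\ln(32/t^2)}t}\,dt\lesssim\sqrt{\frac Qm}.\qedhere
\]
\end{proof}

\subsection{The Proof of the Generalization Bound (Theorem~\ref{thm:upper})}
From now on, we multiply $\X$ and $\tX$ by $\mathcal Z_*$ and divide $\Z$ by $\mathcal Z_*$. Then $\|\Z\|_*\le1$, and the feature budgets become $A,F,G,H$. Define
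\[
\mathcal L(\X)=\{\X\Z:\|\Z\|_*\le1\},\qquad
\mathcal N_\bullet(A,H)=\{\E\Z:\|\E\|_*\le A,\ \|\E\|_\bullet\le H,\ \|\Z\|_*\le1\},
\]
where $\E\in\R^{n\times d}$. Since $\mathcal N_\bullet(A,0)=\{0\}$, we assume $H>0$ in the lemmas. We begin with the two estimates that do not involve the $\ell_1$-norm.

\begin{lemma}\label{lem:fixed}
Let $\X$ have any number of columns, and let $p>0$. Then $\mathcal L(\X)$ is $(p,w)$-simple with
\begin{equation}\label{eq:fixed}
w=\min\left\{\|\X\|_*\Big(\sqrt{\frac cp}+\frac{c^{3/2}}p\Big),\ \|\X\|_F\Big(1+\frac c{\sqrt p}\Big)\right\}.
\end{equation}
If $\X\in\R^{n\times d}$ has $\|\X\|_*\le A$, $\|\X\|_F\le F$ and row norms at most $G$, then $\kappa(\mathcal L(\X))\lesssim D_0$.
\end{lemma}
\begin{proof}
We have $\mathcal L(\X)\subset\mathcal L(\X^{[x]})+\mathcal L(\X^{(x)})$. The first class lies in a subspace of dimension at most $xc$. By (T1), the second has width at most $\|\X^{(x)}\|_F+\sqrt c\,\|\X^{(x)}\|_\op$. Taking $x=p/c$ and using \eqref{eq:tail} gives \eqref{eq:fixed}.

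We now check the terms of \eqref{eq:D0}. The rows of $\X$ have norm at most $A\wedge F\wedge G$, and $\|\Z\|_F\le1$. So $\mathcal L(\X)$ lies in an $(A\wedge F\wedge G)^2$-Hilbertian class. It also lies in a subspace of dimension at most $c(n\wedge d)$. If $Q$ equals $A^{1/2}c^{3/4}\vee A^{2/3}c^{1/3}$ or $(Fc)^{2/3}\vee F$, then \eqref{eq:fixed} gives $w\le2Q$ for all $p\ge Q$.

For the last term, take $S,\epsilon,p$ as in \eqref{eq:range} and $x\ge c$. Write $\X^{[x]}=\X\V\V^\top$, where $\V$ has at most $x$ orthonormal columns. The linear map $T:\Z'\mapsto(\X\V\Z')|_S$ has $\|T\|_F^2\le|S|G^2$, so $\|T^{(p)}\|_\op\le G/\sqrt\epsilon$. Split $T=T^{[p]}+T^{(p)}$, use (T1), and add $\mathcal L(\X^{(x)})$. The restriction of $\mathcal L(\X)$ to $S$ is then $(p,w)$-simple with
\[
w=2G\sqrt{x/\epsilon}+2\min\{A/\sqrt x,\ F\}.
\]
The second summand can be omitted if $x\ge n\wedge d$. The choices $x=c\vee(n\wedge d)$, $x=c\vee(A/G)$ and $x=c$ finish the proof.
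\end{proof}

\begin{lemma}\label{lem:frob}
If $p\ge Q$ and $Q$ is at least the minimum of the last three terms of \eqref{eq:psi}, then $\mathcal N_F(A,H)$ is $(2p,2Q)$-simple. Moreover, $\kappa(\mathcal N_F(A,H))\lesssim\psi$.
\end{lemma}
\begin{proof}
For the last term, note that $\rank(\E\Z)\le n\wedge d\wedge c$. For the other two, put $r=p/n_c$. Then $\E^{[r]}\Z$ has rank at most $r$, and $\|\E^{(r)}\Z\|_*\le(A/r)\wedge(H/\sqrt r)$. The nuclear ball of this radius has width at most
\[
2\min\{An_c^{3/2}/p,\ Hn_c/\sqrt p\}\le2Q .
\]
The first two terms of \eqref{eq:psi} follow from $\|\E\Z\|_F\le A\wedge H$.
\end{proof}

The next three lemmas are the core of the argument. The $\ell_1$ constraint lets us round $\E$ to a small finite set, after which Lemma~\ref{lem:fixed} applies. But rounding disturbs the singular values of $\E$, by an amount that grows with the number of columns. We therefore first reduce the number of columns while keeping both norm constraints.

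\begin{lemma}[Reduction of the inner dimension]\label{lem:sketch}
Let $0<r\le t$ and $q=\lceil t^2/r\rceil$. If $\|\E\|_*\le A$, $\|\E\|_1\le H$ and $\|\Z\|_*\le1$, then $\E\Z=\E^\sharp\Z^\sharp+\bm P+\bm K$, where $\E^\sharp$ has $q$ columns and
\[
\|\E^\sharp\|_*\le6A,\quad\|\E^\sharp\|_1\le2H,\quad\|\Z^\sharp\|_*\le1,\quad
\rank\bm P\le33r,\quad\|\bm K\|_*\le7A/t .
\]
\end{lemma}
\begin{proof}
Let $\Om\in\R^{d\times q}$ have independent rows, each uniform on the $2q$ signed coordinate vectors. Then $\|\E\Om\|_1\le H$ always. For fixed $u,v\in\R^d$, the variable $u^\top\Om\Om^\top v$ has mean $u^\top v$ and variance
\begin{equation}\label{eq:cs}
\frac1q\sum_{i\ne j}\big(u_i^2v_j^2+u_iv_iu_jv_j\big)\le\frac2q\|u\|_2^2\|v\|_2^2 .
\end{equation}
In particular $\Ex\|\Om^\top v\|_2\le\|v\|_2$, and the SVD of $\E$ gives $\Ex\|\E\Om\|_*\le A$.

Write $\E^{[t]}=\E\V\V^\top$, where $\V$ has at most $t$ orthonormal columns (possibly none). Put
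\[
\M=\V^\top\Om\Om^\top\V,\qquad \bm J=\E^{(t)}\Om\Om^\top\V .
\]
Since $\E^{(t)}\V=0$ and $\|\E^{(t)}\|_F^2\le A^2/t$, \eqref{eq:cs} gives $\Ex\|\M-\bm I\|_F^2\le2t^2/q$ and $\Ex\|\bm J\|_F^2\le2A^2/q$. By Markov's inequality, some realization satisfies
\[
\|\E\Om\|_*\le4A,\qquad\|\M-\bm I\|_F^2\le8r,\qquad\|\bm J\|_F^2\le8A^2r/t^2 .
\]
Let $\bm\Pi$ project onto the eigenvectors of $\M$ with eigenvalue at least $1/2$. Let $\M^+$ be the inverse of $\M$ on that subspace and zero on its complement. Then $\rank(\bm I-\bm\Pi)\le32r$ and $\|\Om^\top\V\M^+\|_\op^2=\|\M^+\|_\op\le2$. Hence
\[
\E^\sharp=\sqrt2\,\E\Om,\qquad\Z^\sharp=\Om^\top\V\M^+\V^\top\Z/\sqrt2
\]
obey the stated bounds. Their product is $\E\V\bm\Pi\V^\top\Z+\bm J\M^+\V^\top\Z$. So we may take
\[
\bm P=\E\V(\bm I-\bm\Pi)\V^\top\Z-\bm J^{[r]}\M^+\V^\top\Z,\qquad
\bm K=\E^{(t)}\Z-\bm J^{(r)}\M^+\V^\top\Z .
\]
Finally, \eqref{eq:tail} gives $\|\bm K\|_*\le A/t+2\|\bm J\|_F/\sqrt r\le7A/t$.
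\end{proof}

\begin{lemma}[Rounding]\label{lem:round}
Let $r>0$, $p=nr$ and $\lambda=1+2\ln(1\vee(q/r))$. There is a set $\mathcal Q$ of at most $e^{7p}$ matrices in $\R^{n\times q}$ with the following properties.
\begin{itemize}
\item[1.] Each member of $\mathcal Q$ is the sum of a matrix of nuclear norm at most $A$ and a matrix of Frobenius norm at most $2H\sqrt{\lambda/p}$.
\item[2.] If $\E\in\R^{n\times q}$, $\|\E\|_*\le A$, $\|\E\|_1\le H$ and $\|\Z\|_*\le1$, then $\E\Z=\hat\E\Z'+\bm P+\bm K$ with
\[
\hat\E\in\mathcal Q,\qquad\|\Z'\|_*\le1,\qquad\rank\bm P\le2r,\qquad\|\bm K\|_F\le\frac{3H}{r\sqrt p}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
Permute the inner index so that the rows $z_j$ of $\Z^{(r)}$ have nonincreasing norms. This changes neither $\E\Z$ nor the constraints. By \eqref{eq:tail}, $\|z_j\|_2^2\le1/(rj)$. Obtain $\Z'$ from $\Z^{(r)}$ by setting the rows $j\le r$ to zero, and obtain $\E'$ from $\E$ by setting the columns $j\le r$ to zero. No norm increases, and $\bm P=\E\Z-\E'\Z'$ has rank at most $2r$.

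For $r<j\le q$, let
\[
\lambda_j=1+2\ln(j/r)\le\lambda\wedge(2j/r),\qquad\theta_j=H\lambda_j/p .
\]
Round each $\E'_{ij}$ independently and without bias to one of the two adjacent multiples of $\theta_j$, and call the result $\hat\E$. Then $\Ex|\hat\E_{ij}|=|\E'_{ij}|$, and the variance of $\hat\E_{ij}$ is at most $\theta_j|\E'_{ij}|$. Therefore
\[
\Ex\|\hat\E\|_1\le H,\qquad
\Ex\|\hat\E-\E'\|_F^2\le\frac{H^2\lambda}p,\qquad
\Ex\|(\hat\E-\E')\Z'\|_F^2\le\sum_{i}\sum_{j>r}\frac{\theta_j|\E'_{ij}|}{rj}\le\frac{2H^2}{pr^2}.
\]
Fix a realization in which all three quantities are at most four times these bounds, and put $\bm K=(\E'-\hat\E)\Z'$. Let $\mathcal Q$ be the set of all matrices $\hat\E$ obtained in this way. Properties 1 and 2 hold.

It remains to count. A member of $\mathcal Q$ is determined by integers $a_{ij}$, $j>r$, with $\sum\lambda_j|a_{ij}|\le4p$. Using $e^{-\lambda_j}=e^{-1}(r/j)^2$ and $\sum_{j>r}j^{-2}\le2/r$, we obtain
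\[
|\mathcal Q|\le e^{4p}\prod_{r<j\le q}\Big(\sum_{a\in\mathbb Z}e^{-\lambda_j|a|}\Big)^n
\le\exp\Big(4p+\frac{2n}{e-1}\sum_{j>r}\frac{r^2}{j^2}\Big)\le e^{7p}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:l1}
$\kappa(\mathcal N_1(A,H))\lesssim\phi(A\wedge H)+\min\{H,\sqrt{Hn}\}$.
\end{lemma}
\begin{proof}
Since $\|\E\|_*\le\|\E\|_1$, we may assume that $A\le H$. Also $\mathcal N_1(A,H)\subset\mathcal N_F(A,H)$, so Lemma~\ref{lem:frob} settles the case $\phi(A)=A^2$. Otherwise, let $Q=\phi(A)+\min\{H,\sqrt{Hn}\}$ and take $S,\epsilon,p$ as in \eqref{eq:range}. It suffices to show that the restriction to $S$ is $(Cp,CQ/\epsilon^2)$-simple.

Discard the rows that do not meet $S$. This preserves the constraints on $\E$. The number $n_1$ of remaining rows satisfies $n_1\le n\wedge|S|$ and $p\le|S|\le n_1c$. If $n_1<c$, apply Lemma~\ref{lem:frob} with $n_1$ rows, noting that $Q\ge\min\{A^{1/2}c^{3/4},c(n_1\wedge d)\}$.

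So assume that $n_1\ge c$, and put $r=p/n_1\ge\epsilon$. Since $p\ge Q$,
\begin{equation}\label{eq:Hr}
\frac Hr\le\min\Big\{\frac H\epsilon,\ \frac{Hn}p\Big\}\le\frac Q\epsilon .
\end{equation}
We use Lemmas~\ref{lem:sketch} and~\ref{lem:round} with $n_1$ rows. Their terms $\bm P$ have total rank at most $35r$, so they lie in a $(70p,0)$-simple set. On $S$, the terms $\bm K$ of Lemma~\ref{lem:round} lie in a Euclidean ball of width at most $C\sqrt{|S|}\,H/(r\sqrt p)\lesssim Q\epsilon^{-3/2}$.

\emph{Case 1: $\phi(A)=c(n\wedge d)$.} Apply Lemma~\ref{lem:round} with $q=d$. Each of the at most $e^{7p}$ classes $\mathcal L(\hat\E)$ lies in a subspace of dimension at most $\phi(A)\le p$, and the claim follows.

\emph{Case 2: $\phi(A)=A^{1/2}c^{3/4}\vee A^{2/3}c^{1/3}$.} Apply Lemma~\ref{lem:sketch} with $t=r(n_1/c)^{3/2}$. Its terms $\bm K$ lie in a nuclear ball of width at most
\[
14\sqrt{n_1}\,A/t=14Ac^{3/2}/p\le14Q .
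\]
Next, apply Lemma~\ref{lem:round} to $\E^\sharp\Z^\sharp$, with budgets $6A$ and $2H$. Here $q/r\le(n_1/c)^3+1/\epsilon$, so $\lambda\lesssim n_1/(c\epsilon)$. For each $\hat\E\in\mathcal Q$, fix a decomposition as in property 1 and use \eqref{eq:fixed} for its two summands. Then $\mathcal L(\hat\E)$ is $(2p,w)$-simple with
\[
w\lesssim A\Big(\sqrt{\frac cp}+\frac{c^{3/2}}p\Big)+\frac{H\sqrt\lambda\,(\sqrt p+c)}p
\lesssim Q+\frac{Hn_1}{p\sqrt\epsilon}\lesssim Q\epsilon^{-3/2}.
\]
The second step uses $\sqrt p+c\le2\sqrt{n_1c}$, and the third uses \eqref{eq:Hr}. Taking the union over $\mathcal Q$ and adding the terms $\bm P$ and $\bm K$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemmas~\ref{lem:frob} and~\ref{lem:l1}, together with $\mathcal N_1\subset\mathcal N_F$, give $\kappa(\mathcal N_\bullet(A,H))\lesssim D_f$ for both norms. Let $\mathcal W$ be the set of feasible products $\X\Z$. We claim that
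\begin{equation}\label{eq:W}
\kappa(\mathcal W)\lesssim D .
\end{equation}
The Frobenius constraint gives $\kappa(\mathcal W)\le N$. To prove $\kappa(\mathcal W)\lesssim D_0+D_f$, we use \eqref{eq:add} and Lemma~\ref{lem:fixed} in three cases. Note that doubling the budgets changes $D_0$ and $D_f$ by a factor of at most $4$.
\begin{itemize}
\item \emph{Frobenius noise.} Let $\X_0$ be the Euclidean projection of $\tX$ onto the nuclear ball of radius $A$. It is obtained by shrinking singular values, so $\X_0=\tX\M$ with $\|\M\|_\op\le1$. Thus $\X_0$ obeys the budgets $A,F,G$. The projection is nonexpansive, so $\|\X-\X_0\|_F\le H$ for every feasible $\X$. Hence $\mathcal W\subset\mathcal L(\X_0)+\mathcal N_F(2A,H)$.
\item \emph{$\ell_1$ noise with $H\le A$.} Feasibility gives $\|\tX\|_*\le A+H\le2A$, and $\mathcal W\subset\mathcal L(\tX)+\mathcal N_1(A,H)$.
\item \emph{$\ell_1$ noise with $H>A$.} For any feasible $\X_0$, we have $\mathcal W\subset\mathcal L(\X_0)+\mathcal N_1(2A,2H)$. Lemma~\ref{lem:fixed}, with all three budgets equal to $A$, gives $\kappa(\mathcal L(\X_0))\lesssim\phi(A)\le D_f$.
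\end{itemize}
This proves \eqref{eq:W}.

For $f=\bm W+\E_l\in\mathcal F$, write $\ell(f_{ij},y)=\ell(\bm W_{ij},y)+v(i,j,y)$. By symmetrization, contraction, Lemma~\ref{lem:rad} and \eqref{eq:W}, the first summand contributes at most $CL\sqrt{1\wedge(D/m)}$ to \eqref{eq:mean}. The second satisfies $|v(i,j,y)|\le B\wedge L|(\E_l)_{ij}|$. Since $\|\E_l\|_F\le\mathcal E_l$ and $\|\E_l\|_1\le\sqrt c\,\mathcal E_l$,
\[
\sum_{i,j,y}v(i,j,y)^2\le2\min\{L^2\mathcal E_l^2,\ BL\sqrt c\,\mathcal E_l,\ B^2nc\}=2B^2D_l .
\]
The empirical distribution $\hat\pi$ satisfies $\Ex\|\pi-\hat\pi\|_2^2\le1/m$. Hence
\[
\Ex\sup_v|\langle\pi-\hat\pi,v\rangle|\le2B\wedge B\sqrt{2D_l/m},
\]
and \eqref{eq:mean} follows.

If $\hat f$ and $f^*$ minimize $\hat R_\ell$ and $R_\ell$ over the compact class $\mathcal F$, then $\Ex\hat R_\ell(\hat f)\le R_\ell(f^*)$. So \eqref{eq:mean} bounds the expected excess risk. Finally, changing one observation changes each supremum in \eqref{eq:mean} by at most $B/m$. McDiarmid's inequality and a union bound over the two signs give \eqref{eq:whp}.
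\end{proof}

\subsection{The Proof of Optimality (Theorem~\ref{thm:lower})}
We first construct the blocks that FLR can memorize. Write $\bm 1_T$ for the indicator matrix of a set $T$ of entries.

\begin{lemma}\label{lem:block}
Let $(Q,\beta)$ be $(D,1)$ or $(D_l,B/L)$, with $Q>0$, and put $\gamma=\beta\sqrt{1\wedge Q}$. There are an admissible $\tX$ and a set $S$ with $|S|\ge1\vee(Q/4)$ such that $\gamma\bm1_T\in\mathcal F$ for all $T\subset S$.
\end{lemma}
\begin{proof}
Suppose first that $Q<1$, and let $S=\{(1,1)\}$. For $(D_l,B/L)$, take $\tX=\X=0$ and $\E_l=\gamma\bm1_T$. For $(D,1)$, take $\E_l=0$, $\X=\sqrt Q\,e_1e_1^\top$ and $\Z\in\{0,e_1e_1^\top\}$, with $\tX=\X$ if $Q\le D_0$ and $\tX=0$ otherwise. The quadratic terms in \eqref{eq:phi}--\eqref{eq:Dl} give feasibility.

Now let $Q\ge1$. In each construction we choose real numbers $k\in[1,n]$ and $s\in[1,c]$ with $ks=Q$. We let $S$ be the upper left $\lfloor k\rfloor\times\lfloor s\rfloor$ block. Then $Q/4\le|S|\le Q$, and for all $T\subset S$,
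\[
\|\bm1_T\|_F^2\le Q,\qquad\|\bm1_T\|_*\le\nu:=\sqrt{Q(k\wedge s)} .
\]
In the first three constructions $\E_l=0$ and $Q=D\le N$, so the last two constraints in \eqref{eq:class} hold.

\medskip\noindent\textbf{1. Observed features: $Q\le D_0$.}
For $k\le n\wedge d$, let $\X=\nu\sum_{i\le k}e_ie_i^\top$, and let $\Z$ contain the block of $\bm1_T$ divided by $\nu$. Then $\X\Z=\bm1_T$ and $\|\Z\|_*\le1$. The matrix $\X$ does not depend on $T$. Its row norms are at most $\nu$, and
\[
\|\X\|_*=\|\X\|_1\le k\nu,\qquad\|\X\|_F\le\sqrt k\,\nu .
\]
Try $k=1\vee(Q/c)$, which is at most $n\wedge d$. If $Q\le c$, all three bounds equal $\sqrt Q\le A\wedge F\wedge G$. If $Q>c$, then
\begin{equation}\label{eq:wide}
k\nu=\frac{Q^2}{c^{3/2}}\wedge\frac{Q^{3/2}}{c^{1/2}},\qquad
\sqrt k\,\nu=\frac{Q^{3/2}}c\wedge Q,\qquad
\nu=\frac Q{\sqrt c}\wedge\sqrt{Qc}.
\end{equation}
The first quantity is at most $A$ because $Q\le\phi(A)$. The second is at most $F$ because $Q\le(Fc)^{2/3}\vee F$. So $\tX=\X$ is admissible if $\nu\le G$.

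If $\nu>G$, then $Q>G\sqrt c$ and $Qc>G^2$. By \eqref{eq:D0}, $Q\le\min\{G^2,G\sqrt{n\wedge d},\sqrt{AG},F\}$. Choose instead $k=Q^2/G^2$ and $s=G^2/Q$. Then $1\le s<c<k\le n\wedge d$. Now $\nu=G$, $k\nu=Q^2/G\le A$ and $\sqrt k\,\nu=Q\le F$. Again $\tX=\X$ is admissible.

\medskip\noindent\textbf{2. Diagonal feature noise.}
Take $\tX=0$, and use the same $\X$ and $\Z$ with $k=1\vee(Q/c)$. For $\ell_1$ noise with $Q\le\phi(A\wedge H)$, the computation above gives $k\nu\le A\wedge H$, so $\X$ is feasible. For Frobenius noise with $c>n$ and $Q\le\psi$, we have $Q\le\phi(A)$. Hence $k\nu\le A$, and also $\sqrt k\,\nu\le\sqrt Q\vee(Q^{3/2}/c)\le H$.

This covers every $Q\le D_f$ when $c>n$. Indeed, in that case $\psi\le\phi(A)$ and $\psi\wedge\sqrt{Hn}\le\phi(H)$, so $D_f=\phi(A\wedge H)$ for $\ell_1$ noise.

\medskip\noindent\textbf{3. Feature noise that stores the labels.}
In the remaining cases with $Q\le D_f$, we have $n\ge c$ and $Q\le\psi$. For $\ell_1$ noise we also have $Q\le H\wedge\sqrt{Hn}$. Take $\tX=0$ and $s=1\vee(Q/n)\le d\wedge c$. Let $\Z=s^{-1}\sum_{j\le s}e_je_j^\top$, and let $\X$ contain the block of $\bm1_T$ multiplied by $s$. Then $\X\Z=\bm1_T$, $\|\Z\|_*\le1$, and
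\[
\|\X\|_*\le s^{3/2}\sqrt Q=\sqrt Q\vee\frac{Q^2}{n^{3/2}},\qquad
\|\X\|_F\le\sqrt Q\vee\frac{Q^{3/2}}n,\qquad
\|\X\|_1\le Q\vee\frac{Q^2}n .
\]
Since $Q\le\psi$, the first bound is at most $A$ and the second is at most $H$. For $\ell_1$ noise, the third is at most $H$.

\medskip\noindent\textbf{4. Label noise: $(Q,\beta)=(D_l,B/L)$.}
Take $\tX=\X=0$, $k=1\vee(Q/c)$ and $\E_l=\beta\bm1_T$. Then
\[
\|\E_l\|_{2,1}\le\beta k\sqrt s=\beta\big(\sqrt Q\vee(Q/\sqrt c)\big)\le\beta\Lambda=\mathcal E_l .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemma~\ref{lem:block} to the larger summand of $\Delta$. Then
\begin{equation}\label{eq:size}
L\gamma\sqrt{1\wedge(|S|/m)}\ge\Delta/4,\qquad L\gamma\le B .
\end{equation}
Let $[u]_\gamma$ denote $u$ clipped to $[0,\gamma]$, and use the loss $\ell(u,y)=L\,|[u]_\gamma-\gamma y|$. It is $L$-Lipschitz and takes values in $[0,B]$.

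\medskip\noindent\textbf{Parts 1 and 2.}
Let $(i,j)$ be uniform on a set $S'\supset S$ with $|S'|\ge2$. Let $\xi_\alpha$ be the number of times that entry $\alpha$ is drawn, minus its mean. By choosing $T\subset S$, we can set the loss of $\gamma\bm1_T$ to $0$ or $L\gamma$ freely at each entry of $S$, without changing it elsewhere. Compare the choice that has loss $L\gamma$ on $S$ exactly where $\xi_\alpha>0$ with the opposite choice. This gives
\[
2\sup_{f\in\mathcal F}|R_\ell(f)-\hat R_\ell(f)|\ge\frac{L\gamma}m\sum_{\alpha\in S}|\xi_\alpha| .
\]
Each $\xi_\alpha$ is a centered binomial variable with variance $v\ge m/(2|S'|)$ and fourth moment at most $3v^2+v$. By H\"older's inequality, $\Ex|\xi_\alpha|\ge v/\sqrt{3v+1}\ge(v\wedge\sqrt v)/2$. Hence
\[
\Ex\sup_{f\in\mathcal F}|R_\ell(f)-\hat R_\ell(f)|\gtrsim L\gamma\,\frac{|S|}{|S'|}\sqrt{1\wedge\frac{|S'|}m}.
\]
Taking $|S'|=2\vee|S|$ and using \eqref{eq:size} proves part 1. For $S'=[n]\times[c]$ and $m=nc$, the right-hand side is $L\gamma|S|/m\ge\Delta^2/(16B)$. This proves part 2.

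\medskip\noindent\textbf{Part 3.}
We use Assouad's method. Let $\eta=\frac12\sqrt{1\wedge(|S|/m)}$. For $\tau\in\{0,1\}^S$, let $\pi_\tau$ draw $\alpha$ uniformly from $S$ and set $y=\tau_\alpha$ with probability $(1+\eta)/2$. The Bayes predictor $\gamma\tau$ belongs to $\mathcal F$. With $u_\alpha=[\hat f_\alpha]_\gamma/\gamma\in[0,1]$, the excess risk of $\hat f$ equals
\[
\frac{L\gamma\eta}{|S|}\sum_{\alpha\in S}|u_\alpha-\tau_\alpha| .
\]
If $\tau$ and $\tau'$ differ only at $\alpha$, the Kullback--Leibler divergence between the two sample distributions is
\[
\frac m{|S|}\,\eta\ln\frac{1+\eta}{1-\eta}\le\frac{3m\eta^2}{|S|}\le\frac34 .
\]
By Pinsker's inequality, their total variation distance is at most $\sqrt{3/8}$. Therefore
\[
\Ex_\tau|u_\alpha-\tau_\alpha|+\Ex_{\tau'}|u_\alpha-\tau'_\alpha|\ge1-\sqrt{3/8}\ge1/3 .
\]
Averaging over $\tau$, we find some $\pi_\tau$ under which the expected excess risk is at least $L\gamma\eta/6\ge\Delta/48$.
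\end{proof}

\end{document}
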